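# Optimal Robust Tensor Completion via $*_L$-SVD for General Noise Laws and Outlier Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a bounded tensor of approximately low tubal rank from partial, noisy and corrupted entries. For any known noise law and any convex family of outlier laws, a one-dimensional modulus is shown to bound the optimal error from above and from below. No logarithm is lost and no minimum sample size is required. For Gaussian noise we evaluate the modulus and obtain the minimax rate as a function of the number, the amplitude and the concentration of the outliers. The error floor in the bound of Wang, Zhou and Zhao disappears when every observation is an outlier with probability at most $2/5$. For unrestricted outlier positions, a convex program attains the minimax rate under a mild sample size condition and improves their bound in their own sampling model.

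**Keywords:** robust tensor completion; tensor SVD; minimax rate; oracle inequality; modulus of continuity

## 1. Introduction

Remote sensing arrays are often incomplete, and the recorded entries carry both dense noise and occasional gross errors. Restoration is possible because the underlying array is redundant. The $*_L$-SVD [3] expresses this redundancy as low rank after a transform along one mode.

Wang, Zhou and Zhao [1] analyzed this problem by extending the matrix theory of Klopp, Lounici and Tsybakov [2]. Consider a $d_1\times d_2\times d_3$ tensor $\mathcal L^*$ of tubal rank $r$ and an $s$-sparse corruption $\mathcal S^*$, both with entries bounded by $a$. Put
$$D=d_1d_2d_3,\qquad d=d_1\vee d_2,\qquad \tilde d=(d_1+d_2)d_3,\qquad f=rdd_3 .$$
Given $N_s$ corrupted samples and $N_\iota\ge c\,d_1d_3\log\tilde d\,\log^2(d_1+d_2)$ clean samples with Gaussian noise of variance $\sigma^2$, their Theorem 3 gives
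$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2+\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}^2}{D}\le C\Big\{(\sigma\vee a)^2\frac{(f+N_s)\log\tilde d}{N_\iota}+\frac{a^2s}{D}\Big\}\tag{1}$$
with high probability. The scale factor on $N_s$ is suppressed in [1] and explicit in [2].

For matrices, Klopp [6] and Liu and Weng [7] removed the logarithm when there are no outliers. Thompson [4] allowed unbounded outliers, and Sasai and Fujisawa [5] sharpened his outlier term. Lafond [8] treated exponential-family noise without outliers. None of the bounds in [1,2,4,5] tends to zero when a fixed fraction of the data is corrupted.

This paper determines how the optimal error depends on the noise and on the outliers.

1. For arbitrary noise and outlier laws, and for tensors that need not have low rank, we prove upper and lower bounds in terms of one scalar modulus (Theorems 1 and 3).
2. For Gaussian noise we compute the minimax rate up to absolute constants (Theorem 4). With bounded outliers scattered at a fixed rate among about $n$ observations, it is of order $(\log\log(n/f)/\log(n/f))^2$.
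3. In the model of [1], a convex program removes both logarithms from (1), replaces $N_s$ by $s$, and removes $\sigma$ from the outlier term (Theorem 2).

Section 2 fixes notation. Section 3 presents the model and a general estimator, and Section 4 gives the convex program. The results are stated in Section 5 and compared with earlier work in Section 6. Section 7 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

### 2.1. Notations

Positions are written $x=(i,j,k)$. We assume $d_1,d_2\ge2$ and $1\le r\le d_1\wedge d_2$. We put $\|\mathcal T\|_\Pi^2=\|\mathcal T\|_{\rm F}^2/D$, and $\odot$ is the entrywise product. Scalar functions act on tensors entrywise. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. For two laws with densities $m_0,m_1$, the triangular discrimination is
$$\mathsf J(M_0,M_1)=\int\frac{(m_0-m_1)^2}{m_0+m_1}.$$

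### 2.2. Tensor $*_L$-Singular Value Decomposition

Fix any orthogonal matrix $(L_{lk})\in\mathbb R^{d_3\times d_3}$. The transformed slices of $\mathcal T$ are $\overline{\mathbf T}^{(l)}=\sum_kL_{lk}\mathcal T(:,:,k)$. The tubal rank $r_{\rm tb}(\mathcal T)$ is their largest rank. The norm $\|\mathcal T\|_\star$ is the sum of their nuclear norms, and its dual $\|\mathcal T\|_{\rm sp}$ is their largest spectral norm. Define
$$\mathbf A=\{\mathcal T:r_{\rm tb}(\mathcal T)\le r,\ \|\mathcal T\|_\infty\le a\},\qquad {\rm app}(\mathcal L)=\min_{\mathcal T\in\mathbf A}\|\mathcal L-\mathcal T\|_\Pi^2 .$$

## 3. Robust Tensor Completion

### 3.1. The Observation Model

A clean reading of a value $\theta\in[-a,a]$ has law $P_\theta$. Outliers have laws in a convex set $\mathbf Q$ that contains every $P_\theta$. We require only that all these laws have densities with respect to one probability measure. Heavy-tailed, multiplicative, counting and quantized noise are all allowed.

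**Assumption 1.** *The tensor $\mathcal L^*$ satisfies $\|\mathcal L^*\|_\infty\le a$. Independently over $x$, position $x$ is corrupted with probability $\pi_x$, and then reports $y_x\sim Q_x\in\mathbf Q$. Otherwise it is observed with probability $p$, and then reports $y_x\sim P_{\mathcal L^*_x}$. With $q_x=\pi_x+(1-\pi_x)p$,*
$$\sum_x\pi_x\le s,\qquad \pi_x/q_x\le\alpha\quad\text{for all }x .$$

The $\pi_x$ and $Q_x$ are unknown. We put $n=pD$ and assume $0<s\le n$. The parameter $\alpha\in[0,1]$ limits how much the outliers can concentrate. The case $\alpha=1$ includes every fixed, fully observed support of size at most $s$, as in [1].

The *Gaussian case with amplitude* $b\in[a,\infty]$ means that $P_\theta=\mathcal N(\theta,\sigma^2)$ with $\sigma>0$, and that $\mathbf Q$ consists of the mixtures of $\mathcal N(t,\sigma^2)$ over $|t|\le b$.

For a direct comparison with (1), we also consider sampling with replacement.

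**Assumption 2.** *We observe $y_i=(\mathcal L^*+\mathcal S^*)_{x_i}+\xi_i$ for $i\le N$, where $\|\mathcal L^*+\mathcal S^*\|_\infty\le b$. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the positions. The positions in $\Theta={\rm supp}\,\mathcal S^*$ are arbitrary. Given these, the other $N_\iota\ge N/2$ positions are i.i.d. uniform on $\Theta^c$. Here we put $n=N\wedge D$.*

With $b=2a$ this covers the model of [1], except when $N_\iota<N/2$, where (1) is trivial.

### 3.2. The Proposed Estimator

For $\theta\in[-a,a]$, let $\mathbf K(\theta)$ be the convex set of triples $(M,V,\eta)$ of the form
$$M=(1-\eta)\int P_t\,\mu(dt)+\eta Q,\qquad V=(1-\eta)\int(t-\theta)^2\mu(dt),$$
where $\eta\in[0,\alpha]$, $Q\in\mathbf Q$, and $\mu$ is a finitely supported law on $[-a,a]$. Thus $M$ is the law of a reading of $\theta$ that is perturbed by mean square $V$ and corrupted with probability $\eta$. For $A\ge1$ define the modulus
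$$\Phi_A=\sup\frac{(\theta_0-\theta_1)^2-A(V_0+V_1)}{1+\frac nf\,\mathsf J(M_0,M_1)+\frac ns(\eta_0+\eta_1)}.\tag{2}$$
The supremum runs over all *configurations*, that is, over $\theta_i\in[-a,a]$ and $(M_i,V_i,\eta_i)\in\mathbf K(\theta_i)$ for $i=0,1$. Let $\Phi_\infty$ be the supremum restricted to $V_0=V_1=0$. Then $0<\Phi_\infty\le\Phi_A\le4a^2$.

**Lemma 1** (Scalar tests). *There are functions $\zeta_{\theta,\theta'}=-\zeta_{\theta',\theta}$, bounded by 2 in absolute value, such that for all $(M,V,\eta)\in\mathbf K(\theta)$,*
$$\log\int e^{\zeta_{\theta,\theta'}}dM\le\frac f{4n}\Big\{\frac12-\frac{(\theta-\theta')^2}{2\Phi_A}+\frac{AV}{\Phi_A}+\frac{n\eta}s\Big\}.$$

Let $\mathbf N$ be a maximal subset of $\mathbf A$ whose pairwise $\|\cdot\|_\Pi$-distances exceed $\sqrt{\Phi_A}$. It is finite. For $\mathcal T,\mathcal T'\in\mathbf N$, say that $\mathcal T'$ *beats* $\mathcal T$ if
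$$\Lambda(\mathcal T,\mathcal T'):=\sum_{x\text{ observed}}\zeta_{\mathcal T_x,\mathcal T'_x}(y_x)\ge0 .$$
The estimator is
$$\hat{\mathcal L}\in\mathop{\rm argmin}_{\mathcal T\in\mathbf N}R(\mathcal T),\qquad R(\mathcal T)=\max\{\|\mathcal T'-\mathcal T\|_\Pi:\mathcal T'\text{ beats }\mathcal T\}.\tag{3}$$

Two questions follow.

**Q1:** Can the search in (3) be avoided in the setting of [1]?

**Q2:** How accurate are the resulting estimators, and can any estimator do better?

## 4. Algorithm

We answer **Q1** in the Gaussian case. For a function $\psi$ put $g(t)=\mathbb E\psi(t+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2)$. For $B\ge a$, call $\psi$ a *$(B,w)$-score* if:

- $g(0)=0$, and $1/2\le g'\le2$ on $[-a,a]$;
- for $|t|\le b$, we have $|g(t)|\le w$, and $\psi(t+\xi)-g(t)$ is sub-Gaussian with variance proxy $B^2$.

The identity is a $(\sigma\vee a,b)$-score. To describe better scores, set $b_0=b\wedge\sigma$ and
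$$\ell=\log\Big(e+\frac{(a\wedge\alpha b_0)\,b_0\,s}{\sigma^2f}\Big),\quad \bar b=b\wedge\sigma\sqrt\ell,\quad m=\log\frac{e\sigma^2\ell}{\bar b^2},\quad k_*=\Big\lceil\frac\ell m\Big\rceil,\quad h=\frac{\bar b}{k_*}.\tag{4}$$
The length $h$ will turn out to be the effective size of one outlier.

**Lemma 2** (Chebyshev scores). *There is an absolute constant $C_0\ge1$ with the following property. For every $\delta\in(0,2a]$ there are a bounded odd function $\psi$ and a number $w\in[\delta,C_0(\delta+h)]$ such that:*

*(i) $|g|\le w$ and $|g'|\le2$ on $[-2b,2b]$;*

*(ii) $g'\ge1/2$ on $[-w/2,w/2]$, and $g(t_1)=w$ for some $t_1\in(0,2w]$;*

*(iii) $\|\psi\|_\infty^2f\le C\{(\sigma\vee a)^2f+(a\wedge\alpha h)hs\}$.*

With $\delta=2a$ this is a $(\|\psi\|_\infty,w)$-score.

The *loads* of a nonnegative tensor $\mathcal V$ are the $\tilde d$ numbers $\sum_{j,k}L_{lk}^2\mathcal V_{ijk}$ and $\sum_{i,k}L_{lk}^2\mathcal V_{ijk}$. Under Assumption 1, read $N=n$ below.

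**Algorithm 1.** Take a $(B,w)$-score and let $G'=g$. For large absolute constants $C_2,C_3$, put
$$K=\lceil N/(4D)\rceil,\qquad \tau=C_2(nd/D+\log\tilde d),\qquad \lambda=C_3B\sqrt{\tau/K}.$$

1. Let $\Omega$ be the set of positions sampled at least $K$ times, and let $\hat q=|\Omega|/D$. For $x\in\Omega$, let $\mathcal Z_x$ be the average of $\psi$ over the readings at $x$.
2. Among tensors $\mathcal W$ supported on $\Omega$, with entries in $[0,1]$ and all loads at most $\tau$, choose one maximizing $\sum_x\mathcal W_x$. The choice depends only on $\Omega$.
3. Output
$$\tilde{\mathcal L}\in\mathop{\rm argmin}_{\|\mathcal L\|_\infty\le a}\ \hat q\sum_xG(\mathcal L_x)-\langle\mathcal W\odot\mathcal Z,\mathcal L\rangle+\lambda\|\mathcal L\|_\star .\tag{5}$$

**Complexity Analysis:** Step 2 is a linear program. Problem (5) is convex, so it can be solved to any prescribed accuracy in polynomial time. An ADMM iteration for (5) consists of $D$ scalar convex problems and one singular value thresholding per transformed slice.

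## 5. Statistical Performance

We now answer **Q2**.

### 5.1. Upper Bounds on the Estimation Error

**Theorem 1** (Oracle inequality for every noise law). *Under Assumption 1, for all $A\ge1$ and $u>0$, the estimator (3) satisfies, with probability at least $1-e^{-u}$,*
$$\|\hat{\mathcal L}-\mathcal L^*\|_\Pi^2\le C\big\{A\,{\rm app}(\mathcal L^*)+(A+u/f)\,\Phi_A\big\}.$$
*In particular, $\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_\Pi^2\le CA\{{\rm app}(\mathcal L^*)+\Phi_A\}$.*

**Theorem 2** (The convex estimator). *Let $\mathcal L^*\in\mathbf A$ and let Assumption 2 hold. With probability at least $1-C\tilde d^{-2}$,*
$$\|\tilde{\mathcal L}-\mathcal L^*\|_\Pi^2\le C\Big\{\chi\frac{B^2f}N+\frac{aw|\Theta|}n\Big\},\qquad \chi=1+\frac{D\log\tilde d}{nd}.\tag{6}$$
*The same holds in the Gaussian case of Assumption 1, conditionally on the corrupted set $\Theta$ and the outlier means.*

**Remark 1** (Comparison with (1)). In the setting of [1], take the identity score, $b=2a$ and $\tilde{\mathcal S}=0$. The joint error in (1) is then at most
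$$C\Big\{\chi(\sigma\vee a)^2\frac fN+\frac{a^2s}{N\wedge D}\Big\}.$$
This estimator uses neither $r$ nor $s$. For $N\le D$ we have $\chi\le C$ as soon as $N\ge c(d_1\wedge d_2)d_3\log\tilde d$, which is weaker than the condition of [1]. For $N>D$ we have $\chi=1+(\log\tilde d)/d$, which is bounded unless $d_3$ is exponentially large in $d$.

### 5.2. A Minimax Lower Bound for the Estimation Error

Below, infima run over all estimators and suprema over all $(\mathcal L^*,\pi,Q)$ allowed by Assumption 1. Let
$$\mathscr M=\inf_{\check{\mathcal L}}\ \sup_{\mathcal L^*\in\mathbf A,\ \pi,\ Q}\mathbb E\|\check{\mathcal L}-\mathcal L^*\|_\Pi^2 .$$

**Theorem 3** (Lower bound for every noise law). *Let $p\le9/10$. Then $\mathscr M\ge c\,\Phi_\infty$, and for every $A\ge1$,*
$$\inf_{\check{\mathcal L}}\ \sup\big\{\mathbb E\|\check{\mathcal L}-\mathcal L^*\|_\Pi^2-A\,{\rm app}(\mathcal L^*)\big\}\ge c\,\Phi_{128A}.$$

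For fixed $A$, Theorems 1 and 3 identify (2) as the best possible remainder in an oracle inequality, up to constant factors in the remainder and in $A$.

**Remark 2** (A non-Gaussian example). Let the noise be additive and uniform on $[-\sigma,\sigma]$, with $\sigma\ge a$, $\alpha=0$ and $A\ge64$. Consider a configuration with positive numerator and gap $\delta=|\theta_0-\theta_1|$. By Chebyshev's inequality, the distribution functions $F_0,F_1$ of $\mu_0,\mu_1$ differ by at least $3/4$ on an interval of length $\delta/2$. For $|t|\le a$, the density of $M_i$ at $t-\sigma$ is $F_i(t)/(2\sigma)$. Hence $\mathsf J\ge c\delta/\sigma$, while point masses give $\mathsf J=\delta/\sigma$. For $p\le 9/10$ it follows that $\mathscr M\asymp a^2\wedge(a\sigma f/n)$, which is linear in $\sigma$.

### 5.3. The Minimax Rate under Gaussian Noise

If $\alpha\le1/2$, Assumption 1 forces $\sum_x\pi_x\le2\alpha n$. So the condition $s\le2\alpha n$ below loses nothing.

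**Theorem 4** (Gaussian minimax rate). *Consider the Gaussian case with any amplitude $b\in[a,\infty]$. Let $s\le2\alpha n$ and $\alpha\in(0,2/5]\cup[1/2,1]$. With $h$ as in (4), put*
$$\phi=a^2\wedge\Big\{(\sigma\vee a)^2\frac fn+(a\wedge\alpha h)\,h\,\frac sn+\mathbf 1_{\{\alpha\ge1/2\}}\,a^2\frac sn\Big\}.\tag{7}$$
*There is an absolute constant $A_0$ such that $\Phi_A\asymp\phi$ for all $A\in[A_0,\infty]$. Consequently, $\mathscr M\asymp\phi$ whenever $p\le9/10$.*

**Remark 3** (No error floor for scattered outliers). Fix $a,\sigma,b$ and $\alpha\le2/5$, take $s=\alpha n$, and let $n/f\to\infty$. Then $\ell\sim\log(n/f)$, and eventually
$$\phi\asymp\alpha^2b^2\Big(\frac{\log\ell}{\ell}\Big)^2\quad(b<\infty),\qquad\qquad \phi\asymp\frac{\alpha^2\sigma^2}{\ell}\quad(b=\infty).$$
The error tends to zero without incoherence and without symmetry of the outliers. For $\alpha\ge1/2$, by contrast, it is at least $ca^2s/n$.

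**Remark 4** (Efficient attainment). Let $\alpha\ge1/2$ and $n\ge(d_1\wedge d_2)d_3\log\tilde d$, and use Lemma 2 with $\delta=2a$. Then $\chi\le2$ and $aw\le C\{a^2+(a\wedge\alpha h)h\}$. Taking expectations in (6), with $\tilde d^{-2}\le1/D$, shows that Algorithm 1 has risk at most $C\phi$ for every amplitude $b$.

## 6. Connections and Differences with Previous Works

We first compare the results.

(1) *Robust completion of bounded arrays* [1,2]. The upper and lower bounds of [1] differ by a logarithm and by the ratio $(\sigma\vee a)^2/(\sigma\wedge a)^2$. The lower bound also assumes $N_s=O(f)$, so its outlier term is never the dominant one. Theorem 4 has none of these gaps.

(2) *Adversarial contamination* [4,5]. There the adversary may see the noise, which is a stronger model than that of [1] or ours. For an outlier fraction $\epsilon$, the outlier term of [4] is of order $\epsilon\log(1/\epsilon)$ in squared error. These bounds do not improve when the outliers are scattered.

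(3) *Exact recovery* [22]. These results assume incoherence and no dense noise. Neither is assumed here.

(4) *Mean-shift contamination* [9,10,11]. These papers estimate a single location. Kotekal and Gao [9] found the logarithmic gain for unbounded shifts, and the case $b=\infty$ of Remark 3 is its tensor counterpart. Carpentier et al. [10] used Chebyshev polynomials for one-sided shifts. Diakonikolas et al. [11] treated general base distributions.

Several tools are borrowed. The selection rule (3) is the Le Cam–Birgé construction [12]. The saddle-point construction of tests follows [13], and the use of a two-point modulus goes back to [14]. Replacing empirical curvature by its expectation in (5) follows [15], and Step 2 is a variant of trimming [16]. The moment-matching calculation is of the kind used in [17]. What is added here is the modulus (2), its equivalence with the tensor problem without logarithmic loss, the rate (7), and the guarantee for (5).

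## 7. Conclusions

The statistical difficulty of robust $*_L$-tensor completion reduces to the scalar problem (2), whatever the orthogonal transform and the noise law. In the Gaussian case this gives the rate (7).

The results have the following limitations.

(1) The estimator (3) is not efficient. Polynomial-time optimality is proved only in the setting of Remark 4.

(2) Except in Remark 1, the estimators use the noise law and the parameters of the class.

(3) The lower bounds concern Assumption 1, in which each entry is read at most once.

(4) Theorems 1 and 3 hold for every $\alpha$, but we have not evaluated the Gaussian modulus for $2/5<\alpha<1/2$.

## Appendix A. Proof of Theoretical Results

### A.1. Additional Preliminaries

We use the elementary inequalities
$$\int(\sqrt{m_0}-\sqrt{m_1})^2\le\mathsf J\le2,\qquad \int|m_0-m_1|\le\sqrt{2\mathsf J},\qquad \int m_0\wedge m_1\ge\frac12\Big(\int\sqrt{m_0m_1}\Big)^2,\tag{A1}$$
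and three published results.

**(F1)** [18] Let $X$ be compact and convex, and let $Y$ be convex. If $F$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_YF=\sup_Y\min_XF$.

**(F2)** [19, Lemma 3.1] For $0<\epsilon<1$, the $d_1\times d_2$ matrices of rank at most $k$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{(d_1+d_2+1)k}$.

**(F3)** [20, Theorem 3.1] Let a $d_1\times d_2$ matrix have independent centered Gaussian entries. Suppose the variances are at most 1 and their row and column sums are at most $\tau$. Then its expected spectral norm is at most $C\sqrt{\tau+\log(d_1+d_2)}$.

### A.2. The Proof for Theorem 1

**Proof of Lemma 1.** For $\theta=\theta'$ take $\zeta=0$. Fix $\theta_0<\theta_1$ and write $\Phi=\Phi_A$. For $|\zeta|\le1$ and $(M_i,V_i,\eta_i)\in\mathbf K(\theta_i)$, put
$$F_i=\log\int e^{(-1)^i\zeta}dM_i-\frac f{4n}\Big(\frac{AV_i}\Phi+\frac{n\eta_i}s\Big).$$

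For a fixed pair of triples, choose $\zeta=(m_1-m_0)/(2(m_0+m_1))$. Since $\log z\le z-1$, and $e^t-1\le t+t^2$ for $|t|\le1$, the two logarithms sum to at most $-\mathsf J/4$. By (2),
$$F_0+F_1\le\frac f{4n}\Big(1-\frac{(\theta_0-\theta_1)^2}\Phi\Big).\tag{A2}$$

The set $\{|\zeta|\le1\}$ is weakly compact in $L^2$ of the dominating measure. On this set $F_0+F_1$ is convex and norm continuous, hence weakly lower semicontinuous. It is concave in the triples. By (F1), a single $\zeta$ satisfies (A2) for all pairs of triples.

For this $\zeta$ let $c_i=\sup F_i$, which lies in $[-1,1]$. Then $c_0+c_1$ is at most the right side of (A2). Adding $(c_1-c_0)/2$ to $\zeta$ makes both suprema equal to $(c_0+c_1)/2$. Take the resulting function as $\zeta_{\theta_0,\theta_1}$ and its negative as $\zeta_{\theta_1,\theta_0}$. □

**Lemma A1.** *For $\mathcal T\in\mathbf N$ and an integer $j\ge1$, at most $(36j)^{7f}$ points of $\mathbf N$ lie within $j\sqrt{\Phi_A}$ of $\mathcal T$.*

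**Proof.** Consider the tensors of tubal rank at most $2r$ in the Frobenius unit ball. Write their transformed slices as $t_l\mathbf X_l$, with $\|\mathbf X_l\|_{\rm F}=1$ and $\|t\|_2\le1$. Approximate $t$ within $\epsilon/2$ by one of $(6/\epsilon)^{d_3}$ points of the unit ball, and each $\mathbf X_l$ within $\epsilon/2$ by (F2). This gives an $\epsilon$-cover of size at most $(18/\epsilon)^{7f}$.

Take $\epsilon=1/(2j)$ and rescale. The differences $\mathcal T'-\mathcal T$ are covered by balls of radius $\sqrt{\Phi_A}/2$, each of which contains at most one of them. □

**Proof of Theorem 1.** Let $\mathcal T$ be a point of $\mathbf N$ nearest to $\mathcal L^*$. By maximality of $\mathbf N$,
$$e_0:=\|\mathcal T-\mathcal L^*\|_\Pi^2\le2\,{\rm app}(\mathcal L^*)+2\Phi .$$
One of $\hat{\mathcal L}$ and $\mathcal T$ beats the other, so $\|\hat{\mathcal L}-\mathcal T\|_\Pi\le R(\hat{\mathcal L})\vee R(\mathcal T)=R(\mathcal T)$.

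Let $M_x$ be the law of $y_x$ given that $x$ is observed. Then $(M_x,V_x,\eta_x)\in\mathbf K(\mathcal T_x)$, with $\eta_x=\pi_x/q_x$ and $V_x=(1-\eta_x)(\mathcal L^*_x-\mathcal T_x)^2$. Moreover,
$$q_x\ge p,\qquad \sum_xq_x\le2n,\qquad \sum_xq_xV_x\le ne_0,\qquad \sum_xq_x\eta_x\le s .$$

Fix $\mathcal T'\in\mathbf N$ and put $z_x=\log\int\exp(\zeta_{\mathcal T_x,\mathcal T'_x})\,dM_x\in[-2,2]$. On this interval $(e^z-1)/z\in[2/5,4]$. Apply Lemma 1, using the factor $2/5$ for its negative term and the factor 4 for its positive terms. By independence,
$$\log\mathbb Ee^{\Lambda(\mathcal T,\mathcal T')}\le\sum_xq_x(e^{z_x}-1)\le f\Big\{2+\frac{Ae_0}\Phi-\frac{\|\mathcal T'-\mathcal T\|_\Pi^2}{20\Phi}\Big\}.$$
The probability that $\mathcal T'$ beats $\mathcal T$ is at most $\mathbb Ee^{\Lambda(\mathcal T,\mathcal T')}$. Summing over $\mathcal T'$ with Lemma A1 gives
$$\mathbb E\exp\Big(\frac{fR(\mathcal T)^2}{40\Phi}\Big)\le e^{f(2+Ae_0/\Phi)}\sum_{j\ge1}\big[(36j)^7e^{-(j-1)^2/40}\big]^f\le e^{f(C+Ae_0/\Phi)}.$$
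By Markov's inequality, $R(\mathcal T)^2\le40\{Ae_0+(C+u/f)\Phi\}$ with probability at least $1-e^{-u}$. The triangle inequality gives the first claim, and integration over $u$ gives the second. □

### A.3. The Proof for Theorem 2

Let $j_0=\lceil4\log\tilde d\rceil$.

**Lemma A2.** *Let $\mathcal X$ have independent centered sub-Gaussian entries with variance proxies $\beta^2\mathcal V_x$. Suppose $0\le\mathcal V_x\le1$ and all loads of $\mathcal V$ are at most $\tau'$. Then $(\mathbb E\|\mathcal X\|_{\rm sp}^{j_0})^{1/j_0}\le C\beta\sqrt{\tau'+j_0}$.*

**Proof.** The $l$-th transformed slice has independent entries with proxies $\beta^2\sum_kL_{lk}^2\mathcal V_{ijk}\le\beta^2$. The row and column sums of these proxies are at most $\beta^2\tau'$.

By symmetrization and tail comparison [21, Lemma 4.6], the $L^{j_0}$ norm of the slice's spectral norm is at most $C$ times that of a Gaussian matrix with these variances. By (F3) and Gaussian concentration, the latter is at most $C\beta\sqrt{\tau'+j_0}$. The maximum over slices costs a factor $d_3^{1/j_0}\le e$. □

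**Proof of Theorem 2.** The error is at most $4a^2$, while $w\ge a/2$, $B\ge a$ and $f\ge\log\tilde d$. So we may assume $|\Theta|\le n/2$ and $N\ge\log\tilde d$. Let $\mathcal I$ be the indicator tensor of $\Omega\setminus\Theta$.

*Step 1: reduction to independent indicators.* Under Assumption 1, the $\mathcal I_x$ with $x\notin\Theta$ are i.i.d. Bernoulli with mean $q=p$, and $K=1$.

Under Assumption 2, replace the clean counts by i.i.d. Poisson variables with mean $p'=N_\iota/|\Theta^c|\in[N/(2D),2N/D]$. Then these $\mathcal I_x$ are i.i.d. Bernoulli with some mean $q$. If $K=1$, then $q=1-e^{-p'}$ and $N\le4D$. If $K\ge2$, then $n=D$ and $K-1\le p'/2$. Chernoff's bound gives $1-q\le e^{-K/8}$, so $\mathbb Ee^{K(1-\mathcal I_x)^2/8}\le2$ and $\mathcal I_x-q$ has variance proxy $C/K$. In all cases
$$q\asymp n/D,\qquad Kn\asymp N .$$

An event determined by $\mathcal I$ with Poisson probability at most $C\tilde d^{-4}$ has true probability at most $C\tilde d^{-2}$. For $N\le\tilde d^4$, this holds because the true law is the Poisson law conditioned on the total being $N_\iota$, an event of probability at least $1/(e\sqrt N)$. For $N>\tilde d^4$, under either law all clean positions lie in $\Omega$ except with probability $De^{-K/8}\le C\tilde d^{-2}$.

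*Step 2: stochastic terms.* Put
$$\mathcal E_1=\mathcal W\odot(\mathcal Z-g(\mathcal L^*+\mathcal S^*)),\qquad \mathcal E_2=(\mathcal I-q\mathbf 1_{\Theta^c})\odot g(\mathcal L^*),$$
where $\mathcal L^*+\mathcal S^*$ is the tensor of means of the readings. For independent indicators, each of the following fails with probability at most $C\tilde d^{-4}$:

- (a) all loads of $\mathcal I$ are at most $\tau$;
- (b) $|\sum_{x\notin\Theta}(\mathcal I_x-q)|\le C\sqrt{n\log\tilde d/K}$;
- (c) $\|\mathcal E_2\|_{\rm sp}\le Ca\sqrt{\tau/K}$.

For (a), a load is a sum of independent variables in $[0,1]$ with total mean at most $qd$. Bernstein's inequality gives (a), and also shows that the largest load has $L^{j_0}$ norm at most $C\tau$.

Claim (b) is Bernstein's inequality if $K=1$, and the sub-Gaussian tail bound if $K\ge2$.

For (c), note that $|g(\mathcal L^*_x)|\le2a$. If $K\ge2$, apply Lemma A2 with $\mathcal V\equiv1$ and $\beta=Ca/\sqrt K$. If $K=1$, symmetrize, apply Lemma A2 conditionally with $\mathcal V=\mathcal I$, and use the moment bound on the largest load. Markov's inequality gives (c) in both cases.

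Given the positions, $\mathcal E_1$ has independent centered entries with proxies at most $B^2\mathcal W_x/K$, so Lemma A2 applies to it as well. Hence, with probability at least $1-C\tilde d^{-2}$, (a) and (b) hold and $\|\mathcal E_1+\mathcal E_2\|_{\rm sp}\le\lambda$.

*Step 3: the error bound.* Direct substitution gives
$$\mathcal W\odot\mathcal Z-\hat q\,g(\mathcal L^*)=\mathcal E_1+\mathcal E_2+\mathcal E_3+(q-\hat q)g(\mathcal L^*).$$
Here $\mathcal E_3$ equals $(\mathcal W-\mathcal I)\odot g(\mathcal L^*)$ off $\Theta$, and $\mathcal W\odot g(\mathcal L^*+\mathcal S^*)-qg(\mathcal L^*)$ on $\Theta$. By (a), $\mathcal I$ is feasible in the linear program. Thus $\sum_{x\in\Omega}(1-\mathcal W_x)\le|\Theta|$, and $\|\mathcal E_3\|_1\le3w|\Theta|$.

Let $\Delta=\tilde{\mathcal L}-\mathcal L^*$, so that $\|\Delta\|_\infty\le2a$. Decomposability of the nuclear norm in each slice [1, Appendix A.1] gives
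$$\|\Delta\|_\star+\|\mathcal L^*\|_\star-\|\tilde{\mathcal L}\|_\star\le2\sqrt{2rd_3}\,\|\Delta\|_{\rm F}.$$
Compare the objective (5) at $\tilde{\mathcal L}$ and $\mathcal L^*$, and use $G''\ge1/2$:
$$\frac{\hat q}4\|\Delta\|_{\rm F}^2\le\big(2\sqrt{2rd_3}\,\lambda+2a\sqrt D\,|q-\hat q|\big)\|\Delta\|_{\rm F}+6aw|\Theta| .$$
If $\hat q\ge q/2$, it follows that
$$\|\Delta\|_\Pi^2\le C\Big\{\frac{rd_3\lambda^2}{q^2D}+a^2\frac{(q-\hat q)^2}{q^2}+\frac{aw|\Theta|}{qD}\Big\}.$$
If $\hat q<q/2$, the same bound holds because its middle term exceeds $a^2/4$.

The first term is of order $\chi B^2f/N$. By (b), $(q-\hat q)^2/q^2\le C(|\Theta|^2/n^2+\log\tilde d/N)$. This proves (6). □

### A.4. The Proof for Theorem 3

Assume $d_1\ge d_2$ without loss of generality. Fix a configuration with positive numerator in $\Phi_{128A}$. Let $\delta=|\theta_0-\theta_1|$, let $\eta=\eta_0\vee\eta_1$, and let $\Gamma$ be the denominator in (2). We bound the risk below by a constant times the ratio of this configuration.

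We may assume $\eta\le1/2$. Otherwise $\alpha>1/2$ and the ratio is at most $4a^2/(1+n/(2s))$. This is at most twice the ratio of the configuration
$$\theta_0=-a,\quad\theta_1=a,\quad V_i=0,\quad\eta_i=\tfrac12,\quad M_0=M_1=\tfrac12(P_{-a}+P_a).\tag{A3}$$
Since $\mathbf Q$ is convex and contains every $P_t$, we can write $M_i=(1-\eta)\int P_t\,\mu_i(dt)+\eta Q_i'$ with $Q'_i\in\mathbf Q$.

**Case 1: $D\ge2f\Gamma$.** Let $u=\lfloor D/(2f\Gamma)\rfloor$, and choose disjoint sets $J_1,\dots,J_r\subset[d_2]$ of size $u$. The $f$ blocks $\{i\}\times J_t\times\{k\}$ cover a fraction $\beta=fu/D\in[1/(4\Gamma),1/(2\Gamma)]$ of the positions.

Give each block an independent fair bit $v$. Let $\mathcal T$ equal $\theta_v$ on that block, and zero outside the blocks. Each transformed slice has at most $r$ distinct nonzero columns, so $\mathcal T\in\mathbf A$.

On a block with bit $v$, draw the entries $\mathcal L^*_x$ i.i.d. from $\mu_v$, and set $Q_x=Q_v'$ and $\pi_x=\eta q$, where $q=p/(1-\eta+\eta p)\le2p$. Elsewhere set $\mathcal L_x^*=\pi_x=0$. Then $q_x=q$ on the blocks, and $\sum_x\pi_x\le2\eta n\beta\le s$. So Assumption 1 holds.

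Given the bits, the positions are independent. A position in a block with bit $v$ is observed with probability $q$ and then has law $M_v$. By (A1), flipping one bit gives two laws of the data with Hellinger affinity at least
$$(1-q\mathsf J/2)^u\ge1-\beta n\mathsf J/f\ge1/2 .$$
Their overlap is therefore at least $1/8$. For every real $z$, the average of $(z-\theta_0)^2$ and $(z-\theta_1)^2$ is at least $\delta^2/4$. Summing over the entries of the blocks, every estimator satisfies $\mathbb E\|\check{\mathcal L}-\mathcal T\|_\Pi^2\ge\beta\delta^2/32$.

Also ${\rm app}(\mathcal L^*)\le\|\mathcal L^*-\mathcal T\|_\Pi^2$, and the latter has mean at most $\beta(V_0+V_1)$ because $\eta_i\le1/2$. Hence
$$\mathbb E\big[\|\check{\mathcal L}-\mathcal L^*\|_\Pi^2-A\,{\rm app}(\mathcal L^*)\big]\ge\frac{\beta\delta^2}{64}-(1+A)\beta(V_0+V_1)\ge\frac{\delta^2-128A(V_0+V_1)}{256\,\Gamma}.$$

**Case 2: $D<2f\Gamma$.** The ratio is at most $8a^2f/D$. Use the construction above with $u=1$, values $\pm a$, no outliers, and $\mathcal L^*=\mathcal T$. Each block is unobserved with probability at least $1/10$, so the risk is at least $a^2f/(10D)$.

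Taking the supremum over configurations proves the second claim. If $V_0=V_1=0$, then $\mathcal L^*=\mathcal T\in\mathbf A$ in both cases, which proves $\mathscr M\ge c\Phi_\infty$. □

### A.5. The Proof for Theorem 4

From (4) we have $m\ge1$, $\sqrt{\ell/m}\le k_*\le2\ell$, and $b_0\le\bar b=\sigma\sqrt{\ell e^{1-m}}\le b$. Since $me^{1-m}\le1$, it follows that
$$b_0/(2\ell)\le h\le b_0 .\tag{A4}$$

**Proof of Lemma 2.** If $\delta\ge\sigma$, take $w=\delta$, $g(t)=w\sin(t/w)$ and $\psi=e^{\sigma^2/(2w^2)}g$. All claims are then immediate. Suppose $\delta<\sigma$.

*Construction.* For odd $k$ put
$$\omega=\frac1{\sigma\sqrt k},\qquad\kappa=1\wedge4b\omega,\qquad w_k=\frac\kappa{k\omega}=\frac\sigma{\sqrt k}\wedge\frac{4b}k .$$
Note that $w_1\ge\delta$. Choose the largest odd $k$ with $k\le1+\ell/(16m)$ and $w_k\ge\delta$, and let $w=w_k$. Let $U_k$ be the signed Chebyshev polynomial with $U_k(\sin z)=\sin kz$. Define
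$$g(t)=w\,U_k(v(t)),\qquad v(t)=\sin(\omega t)/\kappa .$$

*The size of $w$.* By maximality of $k$, either $w_{k+2}<\delta$ or $k+1>\ell/(16m)$. In the first case $w\le3w_{k+2}<3\delta$. In the second case $k\ge k_*/33$. If $b\le\sigma\sqrt\ell$, this gives $w\le4b/k\le Ch$. Otherwise $h\ge\sigma/\sqrt{2k_*}$, and $w\le\sigma/\sqrt k\le Ch$.

*Claims (i) and (ii).* Where $|v|<1$,
$$g'(t)=\frac{\cos(k\arcsin v)\cos(\omega t)}{\sqrt{1-v^2}} .$$
If $\kappa=1$, then $g(t)=w\sin(t/w)$. If $\kappa<1$, then $|v|\le1/2$ on $[-2b,2b]$. Either way (i) holds.

For $|t|\le w/2$ we have $|v|\le1/(2k)$ and $|\omega t|\le1/2$, so $g'\ge\cos(\pi/4)\cos(1/2)>1/2$. The point $t_1=\omega^{-1}\arcsin(\kappa\sin\frac\pi{2k})$ satisfies $g(t_1)=w$, and $t_1\le\pi w/2$ by convexity of $\arcsin$ on $[0,1]$. This proves (ii).

*Claim (iii).* By the Chebyshev recurrence, the absolute values of the coefficients of $U_k$ sum to at most $3^k$. So $g$ is a trigonometric polynomial with frequencies at most $k\omega$ and absolute coefficient sum at most $w(3/\kappa)^k$. Define $\psi$ by multiplying the coefficient at each frequency $z$ by $e^{\sigma^2z^2/2}\le e^{k/2}$. Then $\mathbb E\psi(t+\xi)=g(t)$, and
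$$\|\psi\|_\infty\le w(5/\kappa)^k\le5\sigma(5/\kappa)^{k-1}.$$
This proves (iii) if $k=1$.

If $k\ge3$, then $\ell\ge32$ and $k\le\ell$. Hence $25/\kappa^2\le25e^{m-1}\le e^{4m}$, and $\|\psi\|_\infty^2\le25\sigma^2e^{\ell/4}$. On the other hand, by (A4) and (4),
$$(a\wedge\alpha h)hs\ge\sigma^2f\,\frac{e^\ell-e}{4\ell^2}\ge\sigma^2fe^{\ell/4}.$$
This proves (iii). □

**Proof of Theorem 4.** The modulus is nonincreasing in $A$. By Theorems 1 and 3, it suffices to show that $\Phi_{A_0}\le C\phi$ and $\Phi_\infty\ge c\phi$.

**Upper bound.** Let $C_1=8C_0$ and $A_0=400C_1^2$. Take a configuration with positive numerator and $\delta=\theta_1-\theta_0>0$. Then $V_i\le\delta^2/A_0$. Put $\eta=\eta_0+\eta_1$ and $\bar\theta=(\theta_0+\theta_1)/2$.

Let $\psi$ be odd and bounded by $B$, with $g$ satisfying Lemma 2(i). All Gaussian means in the configuration lie within $2b$ of $\bar\theta$. By the Cauchy–Schwarz inequality,
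$$\int\psi(y-\bar\theta)\,dM_1\ge g(\delta/2)-2\sqrt{V_1}-2w\eta_1 .$$
The mirror inequality holds for $M_0$. Subtracting and using (A1), we obtain
$$2g(\delta/2)-\frac{\delta}{5C_1}-2w\eta\le B\sqrt{2\mathsf J}.\tag{A5}$$

*Case 1: $\delta\le C_1h$ or $\alpha\ge1/2$.* Apply Lemma 2 with this $\delta$. Then $g(\delta/2)\ge\delta/4$, so (A5) gives $\delta/4\le B\sqrt{2\mathsf J}+2w\eta$.

If the first term on the right is the larger, the ratio in (2) is at most $128B^2f/n$. Otherwise $\delta\le16w\eta\le32\alpha w$, and the ratio is at most $16\delta ws/n$. When $\delta\le C_1h$, we have $w\le Ch$ and hence $\delta w\le C(a\wedge\alpha h)h$. When $\delta>C_1h$, we have $\alpha\ge1/2$ and $\delta w\le Ca^2$.

*Case 2: $\delta>C_1h$ and $\alpha\le2/5$.* Apply Lemma 2 with $\delta/C_1$. Then $\delta/C_1\le w\le\delta/4$, so $\varrho=\delta/(2t_1)\ge1$. Replace $\psi$ by
$$y\mapsto\mathbb E\,\psi\big((y+\sqrt{\varrho^2-1}\,\xi)/\varrho\big).$$
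This replaces $g$ by $g(\cdot/\varrho)$, and it preserves oddness, the bound $B$ and property (i). Now $g(\delta/2)=w$. Since $\eta\le4/5$, (A5) gives $\delta/(5C_1)\le B\sqrt{2\mathsf J}$. The ratio is therefore at most $CB^2f/n$.

Together with Lemma 2(iii) and $\Phi_{A_0}\le4a^2$, the two cases give $\Phi_{A_0}\le C\phi$.

**Lower bound.** We give one configuration for each term of (7).

Take $\theta_0=0$ and $\theta_1=a$ without outliers. Then $\mathsf J\le2\wedge(e^{a^2/\sigma^2}-1)\le2a^2/(\sigma\vee a)^2$, so $\Phi_\infty\ge c\{a^2\wedge(\sigma\vee a)^2f/n\}$.

If $\alpha\ge1/2$, the configuration (A3) gives $\Phi_\infty\ge2a^2s/n$.

For the remaining term, put
$$\delta=a\wedge\frac{\alpha h}{12},\qquad k=12k_*,\qquad z_0=\frac{\delta k}{\bar b}=\frac{12\delta}h\le\alpha .$$
For a polynomial $P$ of degree at most $k$, Bernstein's inequality states that $|P'(t)|\le k\|P\|/\sqrt{\bar b^2-t^2}$, where $\|P\|$ is the supremum norm on $[-\bar b,\bar b]$. Hence $|P(\delta)-P(0)|\le2z_0\|P\|$.

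By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\bar b,\bar b]$, of total variation at most $2z_0$, with $\int P\,d\nu=P(\delta)-P(0)$ for all such $P$. Its positive and negative parts $\nu_\pm$ have a common mass $z\le z_0$. Writing $\epsilon_t$ for the unit mass at $t$, take $\theta_0=0$, $\theta_1=\delta$ and
$$M_0=\frac{\epsilon_0+\nu_+}{1+z}*\mathcal N(0,\sigma^2),\qquad M_1=\frac{\epsilon_\delta+\nu_-}{1+z}*\mathcal N(0,\sigma^2).$$
This is a configuration with $V_i=0$ and $\eta_i\le z_0$.

The moments $\rho_j$ of $\rho=\epsilon_\delta-\epsilon_0-\nu$ vanish for $j\le k$, and satisfy $|\rho_j|\le3z_0\bar b^j$ for $j>k$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Since $m_0\ge\varphi/(1+z)$,
$$\mathsf J\le\int\frac{(\rho*\varphi)^2}\varphi=\iint e^{tt'/\sigma^2}\rho(dt)\rho(dt')=\sum_{j>k}\frac{\rho_j^2}{\sigma^{2j}j!}\le9z_0^2\sum_{j>k}\gamma^j,\qquad\gamma=\frac{e\bar b^2}{k\sigma^2}.$$
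By (4), $\gamma\le e^2me^{-m}/12\le e^{-m/2}/2$, so $\gamma^k\le e^{-6\ell}$. By (A4) and $\bar b\le\sqrt\ell\,b_0$,
$$z_0\gamma=e\delta\bar b/\sigma^2\le e\sqrt\ell\,e^\ell f/s .$$
Therefore $\mathsf J\le18e\sqrt\ell\,e^{-5\ell}z_0f/s\le z_0f/s$, and
$$\Phi_\infty\ge\frac{\delta^2}{1+3nz_0/s}\ge\frac12\Big\{\delta^2\wedge\frac{\delta hs}{36n}\Big\}.$$
If $\delta<a$, then $\delta^2=\delta h\alpha/12\ge\delta hs/(24n)$ because $s\le2\alpha n$. So in all cases $\Phi_\infty\ge c\{a^2\wedge(a\wedge\alpha h)hs/n\}$.

The largest of the three lower bounds is at least $c\phi$. □

## References

1. Wang, A.; Zhou, G.; Zhao, Q. Guaranteed robust tensor completion via $*_L$-SVD with applications to remote sensing data. *Remote Sens.* **2021**, *13*, 3671.
2. Klopp, O.; Lounici, K.; Tsybakov, A.B. Robust matrix completion. *Probab. Theory Relat. Fields* **2017**, *169*, 523–564.
3. Kernfeld, E.; Kilmer, M.; Aeron, S. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.* **2015**, *485*, 545–570.
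4. Thompson, P. Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.
5. Sasai, T.; Fujisawa, H. Adversarial robust low rank matrix estimation: Compressed sensing and matrix completion. arXiv:2010.13018.
6. Klopp, O. Matrix completion by singular value thresholding: Sharp bounds. arXiv:1502.00146.
7. Liu, D.; Weng, H. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
8. Lafond, J. Low rank matrix completion with exponential family noise. arXiv:1502.06919.
9. Kotekal, S.; Gao, C. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
10. Carpentier, A.; Delattre, S.; Roquain, E.; Verzelen, N. Estimating minimum effect with outlier selection. arXiv:1809.08330.
11. Diakonikolas, I.; Iakovidis, G.; Kane, D.M.; Liu, S. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
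12. Birgé, L. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **2006**, *42*, 273–325.
13. Goldenshluger, A.; Juditsky, A.; Nemirovski, A. Hypothesis testing by convex optimization. *Electron. J. Stat.* **2015**, *9*, 1645–1712.
14. Donoho, D.L.; Liu, R.C. Geometrizing rates of convergence, II. *Ann. Stat.* **1991**, *19*, 633–667.
15. Koltchinskii, V.; Lounici, K.; Tsybakov, A.B. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Stat.* **2011**, *39*, 2302–2329.
16. Keshavan, R.H.; Montanari, A.; Oh, S. Matrix completion from noisy entries. arXiv:0906.2027.
17. Cai, T.T.; Low, M.G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* **2011**, *39*, 1012–1041.
18. Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci. USA* **1953**, *39*, 42–47.
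19. Candès, E.J.; Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* **2011**, *57*, 2342–2359.
20. Bandeira, A.S.; van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **2016**, *44*, 2479–2506.
21. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
22. Song, G.; Ng, M.K.; Zhang, X. Robust tensor completion using transformed tensor singular value decomposition. *Numer. Linear Algebra Appl.* **2020**, *27*, e2299.
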